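\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathptmx}

\newtheorem{alphatheorem}{Theorem}
\renewcommand{\thealphatheorem}{\Alph{alphatheorem}}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{proposition}[lemma]{Proposition}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\pa}{\mathsf{a}}
\newcommand{\pb}{\mathsf{b}}
\newcommand{\pc}{\mathsf{c}}
\newcommand{\pd}{\mathsf{d}}

\begin{document}

\title{Simultaneous elections in a multi-party society can destroy an almost certain sweep}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{Abstract}

Dubey and Sahi proved that merging poll dates can only raise the probability that one party wins every election. They assume that turnout is independent across voters and dates, and that the rules for winning satisfy a monotonicity condition. We keep their model of turnout, which allows staggered polling, and determine up to constant factors what survives without monotonicity.

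For $n$ elections under arbitrary rules, merging dates multiplies the probability that a given party misses a sweep by at most $\sqrt n$, and the probability that no party sweeps by at most $10\sqrt n$. The order $\sqrt n$ is attained by three-party first-past-the-post elections that have different district maps and go to the party with the most seats. For Borda elections with many parties, a sweep probability of at least $1-7/\sqrt n$ can fall to zero. The largest possible fall is therefore $1-\Theta(1/\sqrt n)$.

For scoring rules with $k$ parties and fixed voter rankings, the factor for a given party is at most $\sqrt{k-1}$ however many elections there are, and this order is also optimal. The upper bounds rest on a partial decoupling inequality for arbitrary events in a product space.

\medskip
\textbf{MSC Classification:} 60C05, 60E15, 91B12. \quad \textbf{JEL Classification:} D72

\textbf{Keywords:} Staggered elections, sweeps, Borda count, decoupling.

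\section{Introduction}

A country that moves its elections to a common date changes the way their results depend on one another. A citizen who stays home on that date misses every election, and one who turns out votes in all of them. It is natural to expect the results to become more alike, so that one party more often wins everything.

Dubey and Sahi \cite{DS} turned this expectation into a theorem. In their model each voter is loyal to one party, and the uncertainty is about who turns out. They allow any number of parties, and poll dates that differ from region to region. They impose two conditions on the meaning of a win. Condition (a) is that an election has at most one winner. Condition (b) is that an additional vote for a party never lowers that party's chance of winning and never raises the chance of any other party. Under these conditions, merging poll dates weakly increases every party's probability of a sweep.

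Condition (b) excludes some familiar systems. It fails for the Borda count, where a ballot also helps the parties that it ranks second or third, and Dubey and Sahi leave ranked ballots as a subject for further study. It can also fail for first-past-the-post, when there are three parties and the one with the most seats is called the winner. A vote for the third party can take a seat from the second and so decide the election for the first.

We ask how much of the theorem can be extended to such systems. Suppose that a party is nearly certain to sweep $n$ elections. Must it remain likely to do so after the dates are merged? The union bound shows that its probability of failure grows by a factor of at most $n$, and under condition (b) the factor is at most $1$.

\smallskip
\emph{Without condition (b), the worst-case factor has order $\sqrt n$, and a sweep of probability $1-O(1/\sqrt n)$ can become impossible.}

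\subsection{Main results}

We use the turnout model of \cite{DS} throughout. A (staggered) \emph{schedule} $\Pi$ gives each voter a partition of the $n$ elections into poll dates. Voter $h$ turns out on each of her dates with probability $p_h\in[0,1]$, independently across voters and dates. A schedule $\Pi'$ is \emph{coarser} than $\Pi$ if it is obtained by merging some dates of some voters. The coarsest schedule $\Pi_0$ holds all the elections simultaneously.

Each election has at most one winner, which is determined by the turnout in that election and possibly by lots drawn independently of all turnouts. We write $W_s(\Pi)$ for the probability that party $s$ wins all $n$ elections, and $W(\Pi)=\sum_s W_s(\Pi)$ for the probability of a sweep.

Country A has three parties $\pa,\pb,\pc$. Every voter is eligible in every election and always votes for the same party. Each election has its own map of equally populous districts. A district goes to the party with the most votes, with ties settled alphabetically, and a party wins the election if it has more seats than each of the others.\footnote{Section \ref{sec:ties} shows that the collapse of an almost certain sweep does not depend on these conventions about ties.}

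\begin{alphatheorem}\label{ThA}
For each of the following statements there are an electorate, maps, and a schedule $\Pi$ in Country A for which it holds.
\begin{itemize}
\item[(i)] Given $m\ge1$ and $n=2^m$: \ $W(\Pi)=1-(3/4)^m$ and $W(\Pi_0)=0$.
\item[(ii)] Given $n\ge2$: \ $1-W(\Pi_0)\ge\frac12\sqrt n\,\bigl(1-W(\Pi)\bigr)>0$.
\end{itemize}
In both examples $W=W_\pa$, and no voter has more than two poll dates.
\end{alphatheorem}

Country B has any number of parties, and its elections may use any ballots and any rules. One possibility is the \emph{Borda count}: each voter has a ranking of the $k$ parties, the same in all elections, and her ballot gives them $k-1,k-2,\ldots,0$ points. In our Borda examples the elections have different, overlapping electorates, as state and national elections do.

\begin{alphatheorem}\label{ThB}
(i) In Country B, if $\Pi'$ is coarser than $\Pi$, then for every party $s$
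\[
1-W_s(\Pi')\le\sqrt n\,\bigl(1-W_s(\Pi)\bigr),
\qquad
1-W(\Pi')\le10\sqrt n\,\bigl(1-W(\Pi)\bigr).
\]
(ii) For every $n\ge2$ there are $n$ Borda elections, with a number of parties depending on $n$, a party $\pa$, and a schedule $\Pi$ with at most two dates per voter, such that
\[
W_\pa(\Pi)\ge1-\frac7{\sqrt n},\qquad W(\Pi_0)=0.
\]
\end{alphatheorem}

Thus the supremum of the fall $W_s(\Pi)-W_s(\Pi')$, over all systems of $n$ elections, lies between $1-7/\sqrt n$ and $1-1/\sqrt n$. For $W$ it lies between $1-7/\sqrt n$ and $1-1/(10\sqrt n)$.

Country C has $k\ge2$ parties, and each voter has a fixed ranking of them. Every election has its own electorate, its own slate of parties, and its own \emph{scoring rule}, which awards a weakly decreasing sequence of points along a voter's ranking of the slate. The highest total wins. Ties are settled by a priority order, which may be drawn by lot. Here there is a bound that does not depend on $n$.

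\begin{alphatheorem}\label{ThC}
(i) In Country C, if $\Pi'$ is coarser than $\Pi$, then for every party $s$
\[
1-W_s(\Pi')\le\sqrt{k-1}\,\bigl(1-W_s(\Pi)\bigr).
\]
(ii) For every $k\ge4$ there are finitely many Borda elections among $k$ parties, a party $\pa$, and a schedule $\Pi$ with at most two dates per voter, such that
\[
W_\pa(\Pi)\ge1-\frac7{\sqrt{k-3}},\qquad W(\Pi_0)=0.
\]
\end{alphatheorem}

For $k=2$, part (i) is the conclusion of Dubey and Sahi.

The upper bounds follow from Theorems \ref{ThD} and \ref{ThE}, two inequalities on product spaces. Theorem \ref{ThD} contains the inequality of \cite{DS} for events, and hence the Harris inequality \cite{Harris}, as the case in which the factor is $1$. The examples come from a construction of set systems, Theorem \ref{ThF}.

\subsection{Structure of the paper}

Section \ref{sec:proofs} proves Theorems \ref{ThD} and \ref{ThE} and derives the upper bounds. It then proves Theorem \ref{ThF} and converts the set systems into elections. Section \ref{sec:systems} relates the examples to the applications in \cite{DS}. Sections \ref{sec:ties} and \ref{sec:stagger} examine the roles of ties and of staggering. Section \ref{sec:earlier} discusses earlier work, and Section \ref{sec:open} records what we leave open.

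\section{Proofs}\label{sec:proofs}

Let $H$ be a finite set of voters, let $L=\{1,\ldots,n\}$, and let $\mu$ be the product measure on $\Omega=\{0,1\}^H$ with $\mu(x_h=1)=p_h$. A schedule is a tuple $\Pi=(\pi_h)_{h\in H}$ of partitions of $L$. For every $h$ and every block of $\pi_h$, toss an independent coin that shows $1$ with probability $p_h$. The \emph{turnout} $X^l\in\Omega$ has as its $h$-th coordinate the coin of the block of $\pi_h$ containing $l$. Each $X^l$ has law $\mu$, and under $\Pi_0$ they all coincide.

\begin{definition}
For sets $B_1,\ldots,B_n\subset\Omega$, and for maps $w_1,\ldots,w_n$ from $\Omega$ to a finite set, put
\begin{align*}
u(\Pi)&=\PP\bigl(X^l\in B_l\text{ for some }l\bigr),\\
v(\Pi)&=\PP\bigl(w_1(X^1),\ldots,w_n(X^n)\text{ are not all equal}\bigr).
\end{align*}
\end{definition}

\begin{definition}
A subset of $\Omega$ is \emph{increasing} (resp.\ \emph{decreasing}) at $h$ if it is closed under changing coordinate $h$ to $1$ (resp.\ to $0$). As in \cite{DS}, a family of sets is \emph{aligned} if at each $h$ its members are all increasing or all decreasing.
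\end{definition}

\begin{alphatheorem}\label{ThD}
Let $\Pi'$ be coarser than $\Pi$.
\begin{itemize}
\item[(i)] For arbitrary sets $B_l$ we have $u(\Pi')\le\sqrt n\,u(\Pi)$.
\item[(ii)] Suppose that $B_l=B_{l,1}\cup\cdots\cup B_{l,r}$ for all $l$, where for each $t$ the family $(B_{l,t})_{l\in L}$ is aligned. Then $u(\Pi')\le\sqrt r\,u(\Pi)$.
\end{itemize}
\end{alphatheorem}

\begin{alphatheorem}\label{ThE}
Let $\Pi'$ be coarser than $\Pi$. For arbitrary maps $w_l$ we have $v(\Pi')\le10\sqrt n\,v(\Pi)$.
\end{alphatheorem}

\begin{lemma}\label{lem:reduce}
It is enough to prove Theorems \ref{ThD} and \ref{ThE} for $\Pi'=\Pi_0$.
\end{lemma}

\begin{proof}
Replace voter $h$ by new voters $(h,M)$, one for each block $M$ of $\pi'_h$, all with probability $p_h$. Give $(h,M)$ the partition consisting of the blocks of $\pi_h$ inside $M$, together with $L\setminus M$ if this is nonempty. For a turnout $y$ of the new voters define $\phi_l(y)\in\Omega$ by $\phi_l(y)_h=y_{(h,M)}$, where $M$ is the block of $\pi'_h$ containing $l$.

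Apply $\phi_l$ to the new turnout in election $l$, for every $l$. Under the new schedule this reproduces the joint law of the old turnouts under $\Pi$. Under the simultaneous schedule it reproduces their joint law under $\Pi'$. We may therefore replace $B_l$, $B_{l,t}$, $w_l$ by $\phi_l^{-1}(B_l)$, $\phi_l^{-1}(B_{l,t})$, $w_l\circ\phi_l$. Alignment is preserved, because a set that does not depend on a coordinate is both increasing and decreasing there.
\end{proof}

In the proofs of Theorems \ref{ThD}(i) and \ref{ThE}, $\PP$ and $\EE$ refer to the schedule $\Pi$. For $l,j\in L$, possibly equal, let $\mathcal F_{lj}$ be generated by the coins of the blocks that contain both $l$ and $j$. These coins fix the same coordinates of $X^l$ and $X^j$, and all the other coordinates come from distinct coins. Hence
\begin{equation}\label{eq:iid}
\text{given }\mathcal F_{lj},\ X^l\text{ and }X^j\text{ are independent and identically distributed.}
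\end{equation}
Given sets $B_l$, put
\[
N=\sum_l\one\{X^l\in B_l\},\qquad
\beta_{lj}=\PP(X^l\in B_l\mid\mathcal F_{lj}),\qquad
Q=\sum_{l,j}\EE\beta_{lj}^2 .
\]

\begin{lemma}\label{lem:second}
We have $\EE N^2\le Q=\sum_{l,j}\PP(X^l\in B_l,\ X^j\in B_l)$.
\end{lemma}

\begin{proof}
By \eqref{eq:iid},
\[
\PP(X^l\in B_l,\ X^j\in B_j)=\EE\beta_{lj}\beta_{jl},\qquad
\PP(X^l\in B_l,\ X^j\in B_l)=\EE\beta_{lj}^2 .
\]
Use $\beta_{lj}\beta_{jl}\le\frac12(\beta_{lj}^2+\beta_{jl}^2)$ and sum over all ordered pairs $(l,j)$.
\end{proof}

The lemma replaces the condition $X^j\in B_j$ by $X^j\in B_l$. When the sets are disjoint, the new condition holds for at most one $l$, and this saves a factor of $n$ in the second moment.

\begin{proof}[Proof of Theorem \ref{ThD}]
By Lemma \ref{lem:reduce} we take $\Pi'=\Pi_0$.

(i) Shrink the sets $B_l$ so that they become disjoint and keep the same union. This leaves $u(\Pi_0)$ unchanged and does not increase $u(\Pi)$. Now $\EE N=u(\Pi_0)$ and $\PP(N>0)=u(\Pi)$. For fixed $j$, the events $\{X^l\in B_l,\ X^j\in B_l\}$, $l\in L$, are disjoint subsets of $\{N>0\}$. Lemma \ref{lem:second} therefore gives $\EE N^2\le n\,u(\Pi)$. By Cauchy--Schwarz,
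\[
u(\Pi_0)^2=(\EE N)^2\le\PP(N>0)\,\EE N^2\le n\,u(\Pi)^2 .
\]

(ii) Replace election $l$ by $r$ elections $(l,t)$, held on the dates of $l$, with sets $B_{l,t}$. This does not change $u(\Pi)$ or $u(\Pi_0)$. Put $z^t_h=1$ if all the sets $B_{l,t}$, $l\in L$, are increasing at $h$. Otherwise they are all decreasing at $h$, and we put $z^t_h=0$. Call $z_h^t$ the sign of $(l,t)$ at $h$. Let $\Sigma$ be the schedule in which each voter $h$ groups the elections by their sign at $h$, and let $\Pi^*$ be the coarsest common refinement of $\Pi$ and $\Sigma$.

We use the computation in the proof of \cite[Theorem D]{DS}. Suppose that two blocks $M_1,M_2$ of a voter $h$ are to be merged, and fix all other coins. For $i=1,2$, let $g_i(\xi)$ be the indicator that no election in $M_i$ has its turnout in its set when the coin of $M_i$ shows $\xi$. Let $g_0$ be the corresponding indicator for the remaining elections. The merger adds
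\begin{equation}\label{eq:merge}
p_h(1-p_h)\bigl(g_1(1)-g_1(0)\bigr)\bigl(g_2(1)-g_2(0)\bigr)g_0
\end{equation}
to the conditional probability that no election has its turnout in its set.

We pass from $\Pi^*$ to $\Sigma$ by merging blocks of the same sign, for which \eqref{eq:merge} is nonnegative. We pass from $\Pi^*$ to $\Pi$ by merging disjoint pairs of blocks of opposite signs, for which \eqref{eq:merge} is nonpositive. Therefore
\[
u(\Sigma)\le u(\Pi^*)\le u(\Pi).
\]
Under both $\Sigma$ and $\Pi_0$, the elections $(l,t)$ with a given $t$ have the same turnout. They can be treated as one election with the set $\bigcup_lB_{l,t}$. Part (i), applied to these $r$ elections, gives $u(\Pi_0)\le\sqrt r\,u(\Sigma)\le\sqrt r\,u(\Pi)$.
\end{proof}

Theorem \ref{ThE} needs a further argument, since the identity of the sweeping party may be random. We begin with two elections.

\begin{lemma}\label{lem:pair}
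If $Y,Z$ are independent and identically distributed, and $f,g$ take values in a finite set, then
$\PP(f(Y)\ne g(Y))\le2\,\PP(f(Y)\ne g(Z))$.
\end{lemma}

\begin{proof}
Identify the values with orthonormal vectors, so that distinct values have squared distance $2$. With $\Var f=\EE\|f(Y)-\EE f\|^2$, we have
\begin{align*}
\EE\|f(Y)-g(Y)\|^2&=\|\EE f-\EE g\|^2+\Var(f-g)\\
&\le2\bigl(\|\EE f-\EE g\|^2+\Var f+\Var g\bigr)
=2\,\EE\|f(Y)-g(Z)\|^2. \qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThE}]
Take $\Pi'=\Pi_0$. Let $V$ be the event that the $w_l(X^l)$ are not all equal, and let $\varepsilon=\PP(V)=v(\Pi)$. By \eqref{eq:iid} and Lemma \ref{lem:pair},
\begin{equation}\label{eq:pair}
\mu(w_l\ne w_j)\le2\varepsilon\qquad\text{for all }l,j.
\end{equation}
Thus $v(\Pi_0)\le2n\varepsilon$, which proves the theorem if $n\le25$ or $\varepsilon=0$. Assume that $n>25$ and $\varepsilon>0$.

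Call $l$ an \emph{outlier} at $x\in\Omega$ if at most $\sqrt n$ indices $j$ satisfy $w_j(x)=w_l(x)$. Let $B_l$ be the set of $x$ at which $l$ is the least outlier. These sets are disjoint. Define $N,\beta_{lj},Q$ from them, and put $\lambda=\sum_l\mu(B_l)=\EE N$.

If the values $w_l(x)$ are not all equal and there is no outlier at $x$, then every index disagrees with more than $\sqrt n$ others. Summing \eqref{eq:pair} over all $(l,j)$ shows that such $x$ have total measure at most $2n^2\varepsilon/(n\sqrt n)$. Hence
\begin{equation}\label{eq:split}
v(\Pi_0)\le\lambda+2\sqrt n\,\varepsilon .
\end{equation}
It remains to bound $\lambda$. Since the $B_l$ are disjoint,
\begin{equation}\label{eq:disj}
\sum_{l,j}\PP(X^j\in B_l,\ V)\le n\varepsilon .
\end{equation}

\emph{Step 1: a bound on $Q$.} Split the event $\{X^l,X^j\in B_l\}$ according to whether $w_l(X^j)=w_j(X^j)$. The parts with equality contribute at most $\sum_{l,j}\mu(B_l\cap\{w_l=w_j\})\le\sqrt n\,\lambda$ to $Q$. For the other parts, note that $X^l,X^j$ remain independent and identically distributed when we condition on both $\mathcal F_{lj}$ and $\{X^l,X^j\in B_l\}$. Lemma \ref{lem:pair} gives
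\begin{align*}
\PP\bigl(X^l,X^j\in B_l,\ w_l(X^j)\ne w_j(X^j)\bigr)
&\le2\,\PP\bigl(X^l,X^j\in B_l,\ w_l(X^l)\ne w_j(X^j)\bigr)\\
&\le2\,\PP(X^j\in B_l,\ V).
\end{align*}
By \eqref{eq:disj} we obtain
\begin{equation}\label{eq:Q}
Q\le\sqrt n\,\lambda+2n\varepsilon .
\end{equation}

\emph{Step 2: the contribution of $V^c$ to $\EE N$.} If $V$ fails and $X^l\in B_l$, then at least $n-\sqrt n\ge4n/5$ indices $j$ satisfy $w_j(X^l)\ne w_l(X^l)=w_j(X^j)$. Therefore
\[
\frac{4n}5\,\EE[N\one_{V^c}]\le\sum_{l,j}\PP\bigl(X^l\in B_l,\ w_j(X^l)\ne w_j(X^j)\bigr).
\]
Fix $l,j$, and introduce $Z$ so that $X^l,X^j,Z$ are independent and identically distributed given $\mathcal F_{lj}$. If $w_j(X^l)\ne w_j(X^j)$, then $w_l(Z)$ differs from at least one of these two values. So the $(l,j)$ term is at most
\[
\PP\bigl(X^l\in B_l,\ w_l(Z)\ne w_j(X^l)\bigr)+\PP\bigl(X^l\in B_l,\ w_l(Z)\ne w_j(X^j)\bigr).
\]
The pair $(X^l,Z)$ has the law of $(X^j,X^l)$, so the first probability is at most $\PP(X^j\in B_l,\ V)$. The second equals $\EE\beta_{lj}\gamma_{lj}$, where
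\[
\gamma_{lj}=\PP\bigl(w_l(X^l)\ne w_j(X^j)\mid\mathcal F_{lj}\bigr),\qquad
\EE\gamma_{lj}^2\le\EE\gamma_{lj}\le\varepsilon .
\]
By \eqref{eq:disj} and Cauchy--Schwarz, the whole sum is at most $n\varepsilon+n\sqrt{Q\varepsilon}$. Thus
\[
\EE[N\one_{V^c}]\le\tfrac54\bigl(\varepsilon+\sqrt{Q\varepsilon}\bigr).
\]

\emph{Step 3: conclusion.} Lemma \ref{lem:second} and Cauchy--Schwarz give $\EE[N\one_V]\le\sqrt{Q\varepsilon}$. Adding the bound of Step 2, we get $\lambda\le\frac94\sqrt{Q\varepsilon}+\frac54\varepsilon$. Put $y=\lambda/(\sqrt n\,\varepsilon)$. By \eqref{eq:Q} and $\sqrt n>5$,
\[
y\le\tfrac94\sqrt{y+2}+\tfrac14,
\quad\text{that is,}\quad
\bigl(\sqrt{y+2}-3\bigr)\bigl(\sqrt{y+2}+\tfrac34\bigr)\le0 .
\]
Hence $y\le7$, and \eqref{eq:split} gives $v(\Pi_0)\le9\sqrt n\,\varepsilon$.
\end{proof}

\begin{proof}[Proof of Theorems \ref{ThB}(i) and \ref{ThC}(i)]
The inequalities are preserved by averaging, so we may fix the outcomes of all lots. Let $B_l$ be the set of turnouts at which $s$ does not win election $l$. Then $u=1-W_s$, and Theorem \ref{ThD}(i) is the first inequality of Theorem \ref{ThB}(i).

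The second inequality is trivial for $n=1$. For $n\ge2$, let $w_l(x)$ be the winner of election $l$, or a symbol used only for election $l$ if there is no winner. Then $v=1-W$, and Theorem \ref{ThE} applies.

In Country C we may assume that $s$ is on every slate, since otherwise $W_s=0$ for all schedules. For a party $t\ne s$, let $B_{l,t}$ be the set of turnouts at which $t$ finishes ahead of $s$ in election $l$, on points or on priority. It is empty if $t$ is not on the slate. A voter who ranks $t$ above $s$ gives $t$ at least as many points as $s$ in every election, so all the sets $B_{l,t}$, $l\in L$, are increasing at that voter. At any other voter they are all decreasing. Since $B_l=\bigcup_{t\ne s}B_{l,t}$, Theorem \ref{ThD}(ii) applies with $r=k-1$.
\end{proof}

We turn to the examples. The proof of Theorem \ref{ThD}(ii) suggests the schedule to use: each voter should have one date for each sign.

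\begin{definition}
A \emph{signed system} of size $n$ consists of a finite set $H$, probabilities $(p_h)$, sign vectors $z^1,\ldots,z^n\in\Omega$, and sets $B_1,\ldots,B_n\subset\Omega$, such that $B_l$ is increasing at $h$ if $z^l_h=1$ and decreasing at $h$ if $z^l_h=0$. It is a \emph{singleton system} if $B_l=\{z^l\}$ for all $l$. In its \emph{sign schedule} $\Sigma$, voter $h$ has election $l$ on date $z^l_h\in\{0,1\}$.
\end{definition}

The set $\{z^l\}$ automatically has the required monotonicity. We write $Y^0,Y^1$ for the turnouts on dates $0$ and $1$. They are independent with law $\mu$, and under $\Sigma$ we have $X^l_h=Y_h^{i}$ with $i=z^l_h$.

\begin{alphatheorem}\label{ThF}
There are signed systems of size $n$ of each of the following kinds.
\begin{itemize}
\item[(i)] For $n=2^m$: a singleton system with $u(\Pi_0)=1$ and $u(\Sigma)=(3/4)^m$.
\item[(ii)] For $n\ge2$: a singleton system with $u(\Pi_0)\ge\frac12\sqrt n\,u(\Sigma)>0$.
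\item[(iii)] For $n\ge1$: a system with $\bigcup_lB_l=\Omega$ and $u(\Sigma)\le7/\sqrt n$.
\end{itemize}
\end{alphatheorem}

\begin{proof}
(i) Take $m$ voters with $p_h=1/2$, and let $z^l$ run through $\Omega$. Clearly $u(\Pi_0)=1$. Under $\Sigma$, some $l$ has $X^l=z^l$ if and only if every $h$ has $Y^0_h=0$ or $Y^1_h=1$. This has probability $(3/4)^m$.

(ii) Take $n-1$ voters with $p_h=p=1/\sqrt n$, and put $q=1-p$. Let the $z^l$ be the zero vector and the unit vectors $e_1,\ldots,e_{n-1}$. The union of the sets consists of the turnouts with at most one voter, so
\[
u(\Pi_0)=q^{n-1}+(n-1)pq^{n-2}.
\]
Under $\Sigma$, the election with sign vector $0$ has its turnout in its set when $Y^0=0$. The election with sign vector $e_h$ does so when $Y^1_h=1$ and $Y^0\in\{0,e_h\}$. The union of these events is the disjoint union of $\{Y^0=0\}$ and the events $\{Y^0=e_h,\ Y^1_h=1\}$. Hence
\[
u(\Sigma)=q^{n-1}+(n-1)p^2q^{n-2}.
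\]
Substituting $n=1/p^2$ gives
\[
\frac{u(\Pi_0)}{u(\Sigma)}=\frac{1+p-2p^2}{p(2-p-p^2)}=\frac{1+2p}{p(2+p)}\ge\frac1{2p}=\frac{\sqrt n}2 .
\]

(iii) We use induction on $n$. For $n\le49$ take $B_l=\Omega$ for all $l$. Let $n\ge50$ and $r=\lfloor n/2\rfloor$, so that $r\ge25$ and $r\ge0.49\,n$. We use $r$ sets to cover most of the space, and the other $n-r$ to cover what is left.

Let $G$ be the system of size $r$ from (ii), and let $\lambda$ and $\alpha$ be its values of $u(\Pi_0)$ and $u(\Sigma)$. Then $\alpha\le2\lambda/\sqrt r$, and
\[
\lambda\le(1+\sqrt r)\,e^{-\sqrt r+2/\sqrt r}\le6e^{-4.6}<0.1,
\]
because the second expression decreases in $r$. Let $G'$ be a system of size $n-r$ given by the induction hypothesis, with sets $B'_j$. Take disjoint sets of voters for $G'$ and for $T=\lceil1/\lambda\rceil$ copies of $G$, and define $n$ sets as follows.
\begin{itemize}
\item For $l\le r$, a turnout is in $B_l$ if its restriction to some copy of $G$ is the $l$-th sign vector of $G$. The signs are those of that vector on every copy, and $0$ on the voters of $G'$.
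\item For $j\le n-r$, a turnout is in $B_{r+j}$ if at least two voters turn out in every copy of $G$, and its restriction to $G'$ lies in $B'_j$. The signs are $1$ on all the copies, and those of $B'_j$ on $G'$.
\end{itemize}
These sets have the required monotonicity. They cover the space: the first $r$ cover the turnouts in which some copy has at most one voter, and the others cover the rest.

Under $\Sigma$, the probability that $X^l\in B_l$ for some $l\le r$ is at most
\[
T\alpha\le\frac{2(1+\lambda)}{\sqrt r}\le\frac{2.2}{0.7\sqrt n}<\frac{3.15}{\sqrt n}.
\]
All elections $l>r$ see the same turnout $Y^1$ on the copies of $G$. So the probability that $X^l\in B_l$ for some $l>r$ is at most
\[
(1-\lambda)^T\frac7{\sqrt{n-r}}\le\frac{7\sqrt2}{e\sqrt n}<\frac{3.65}{\sqrt n}.
\]
The sum of the two bounds is less than $7/\sqrt n$.
\end{proof}

It remains to realize these systems by elections. We call a voter \emph{regular} if her turnout probability is $1$. The poll dates of regular voters have no effect on the results.

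\begin{proof}[Proof of Theorem \ref{ThA}]
Take a singleton system with $|H|=m$. For each $h\in H$ create a region of $18$ voters. Twelve are regular: five support $\pa$, three support $\pb$, and four support $\pc$. The other six are \emph{occasional} supporters of $\pc$. By continuity we can choose their common turnout probability so that at least four of them turn out on a given date with probability $p_h$. Put $x_h=1$ when this happens, and $x_h=0$ otherwise.

In election $l$, region $h$ is cut into two districts of nine voters, according to the value of $z^l_h$:
\begin{center}
\begin{tabular}{c|l|l}
$z^l_h$ & first district & second district\\ \hline
$1$ & six occasional, $3\pa$ & $2\pa,\ 3\pb,\ 4\pc$\\
$0$ & six occasional, $3\pb$ & $5\pa,\ 4\pc$
\end{tabular}
\end{center}
If $z^l_h=1$, the second district goes to $\pc$, and the first goes to $\pc$ when $x_h=1$ and to $\pa$ when $x_h=0$. If $z^l_h=0$, the second district goes to $\pa$, and the first goes to $\pc$ when $x_h=1$ and to $\pb$ when $x_h=0$. In every case the region gives $\pa$ exactly $|x_h-z^l_h|$ more seats than $\pb$.

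Add to one of the regions $2m+1$ districts of nine regular supporters of $\pa$, and as many for $\pb$. Then $\pc$, which has at most $2m$ seats, always finishes last. The lead of $\pa$ over $\pb$ in election $l$ is the Hamming distance from $x$ to $z^l$. So $\pa$ wins unless $x=z^l$, and no other party ever wins.

Let $\Pi$ hold election $l$ in region $h$ on date $z^l_h$. The bits $x_h$ are independent across regions and dates, so $1-W(\Pi)=u(\Sigma)$ and $1-W(\Pi_0)=u(\Pi_0)$. Now apply Theorem \ref{ThF}(i) and (ii).
\end{proof}

\begin{lemma}\label{lem:borda}
Let $y^1,\ldots,y^r\in\Omega$. The voters of $H$ can be given rankings of $r+3$ parties, including a party $\pa$, with the following property. For any $I\subset H$ and $R\subset\{1,\ldots,r\}$ there is a Borda election, whose electorate consists of $I$ and some new regular voters, such that at turnout $x\in\Omega$:
\begin{itemize}
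\item if $x$ agrees on $I$ with $y^t$ for some $t\in R$, then some party has more points than $\pa$;
\item otherwise $\pa$ has more points than every other party.
\end{itemize}
\end{lemma}

\begin{proof}
Call the parties $\pa,\pd,\pd',1,\ldots,r$, and put $k=r+3$. Voter $h$ ranks first the parties $t$ with $y^t_h=1$, then $\pd,\pa,\pd'$ in this order, and then the parties $t$ with $y^t_h=0$. Her ballot raises the lead of $t$ over $\pa$ by at least $2$ if $y^t_h=1$, and lowers it by at least $2$ if $y^t_h=0$. The contribution of $I$ to this lead therefore takes its maximum $m_t$ when $x$ agrees with $y^t$ on $I$, and is at most $m_t-2$ otherwise.

For a party $t\ne\pd$, list the parties other than $t,\pd$ as $s_1,\ldots,s_{k-2}$. The two ballots
\[
(t,\pd,s_1,\ldots,s_{k-2}),\qquad(s_{k-2},\ldots,s_1,t,\pd)
\]
together give $k$ points to $t$, $k-2$ to $\pd$, and $k-1$ to every other party. Up to a common constant, regular voters can thus award any nonnegative integer bonuses to the parties other than $\pd$, while $\pd$ receives a nonpositive bonus.

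Fix an integer $K>(k-1)|H|$. Award $K$ to $\pa$, award $K+1-m_t$ to each $t\in R$, and award $0$ to the remaining parties other than $\pd$. A party $t\in R$ then leads $\pa$ by one point if $x$ agrees with $y^t$ on $I$, and trails by at least one point otherwise. Every other party trails $\pa$ by at least $K-(k-1)|H|>0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThB}(ii)]
Take the system of size $n$ from Theorem \ref{ThF}(iii), and choose disjoint sets $B'_l\subset B_l$ that cover $\Omega$. Apply Lemma \ref{lem:borda} with $y^1,\ldots,y^r$ a list of all points of $\Omega$. For election $l$ take $I=H$ and $R=\{t:y^t\in B'_l\}$, so that $\pa$ loses exactly when the turnout lies in $B'_l$. Under the sign schedule of the system, $W_\pa\ge1-u(\Sigma)\ge1-7/\sqrt n$. Under $\Pi_0$, party $\pa$ loses exactly one election and wins the other $n-1\ge1$, so there is no sweep.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThC}(ii)]
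Take the system of size $r=k-3$ from Theorem \ref{ThF}(iii), and apply Lemma \ref{lem:borda} to its sign vectors $z^1,\ldots,z^r$. For each $y\in\Omega$ choose $t=t(y)$ with $y\in B_t$, and create an election with $R=\{t\}$ and $I=\{h:y_h=z^t_h\}$.

Party $\pa$ loses this election at turnout $y$. Any turnout at which it loses is obtained from $y$ by changing some coordinates $h$ to $z^t_h$, and therefore lies in $B_t$. In the schedule $\Pi$, let voter $h$ have this election on date $z^t_h$. Finally, add on date $0$ one election with $R=\emptyset$, which $\pa$ always wins.

Under $\Pi$, election $y$ has the turnout $X^{t(y)}$ of the signed system, so $1-W_\pa(\Pi)\le u(\Sigma)\le7/\sqrt r$. Under $\Pi_0$, party $\pa$ loses the election indexed by the common turnout and wins the added one. Hence $W(\Pi_0)=0$.
\end{proof}

\section{Discussion}

\subsection{Electoral systems and condition (b)}\label{sec:systems}

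Our examples violate condition (b), so they are consistent with the theorems of \cite{DS}. They do restrict one application. Sections 3.2 and 3.6 of that paper apply the theorems to first-past-the-post, and the latter takes the party with the most seats to be the winner. Condition (b) holds if there are two parties. It also holds if a win means a majority of all seats, since an extra vote can move a seat only to the party that receives it. Theorem \ref{ThA} shows that with three parties and the most-seats rule, the conclusion itself can fail. For $m=1$ the example has two elections and no staggering, and the sweep probability falls from $1/4$ to $0$.

For the Borda count, too, three parties and two elections are enough for a reversal. Settle ties by the priority order $\pc,\pa,\pb$. Let the first election have two regular voters with rankings $\pa\pb\pc$ and $\pb\pa\pc$, and the second have two with rankings $\pa\pc\pb$ and $\pc\pa\pb$. One more voter, with ranking $\pb\pa\pc$ and turnout probability $1/2$, is eligible in both. If she turns out for both, the winners are $\pb$ and $\pa$. If she stays home for both, they are $\pa$ and $\pc$. A sweep is impossible on a common date, and has probability $1/4$ on separate dates.

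\subsection{Ties}\label{sec:ties}

In Lemma \ref{lem:borda}, party $\pa$ is never tied for first place. Ties can also be made irrelevant in the example of Theorem \ref{ThA}(i). Multiply every group of voters by a large integer $K$, and choose the turnout probability so that more than $3K$ of a region's $6K$ occasional voters turn out with probability $1/2$. A district is then tied with probability at most $\binom{6K}{3K}2^{-6K}$. For fixed $m$, all district ties together have probability tending to $0$ as $K\to\infty$, and the next paragraph holds up to this error.

Give $\pb$ one more safe district, and let $m\ge2$. The lead of $\pa$ is now the Hamming distance minus one. Under $\Pi_0$, party $\pb$ wins outright the election with $z^l=x$, and $\pa$ wins outright the election with the complementary sign vector. Under $\Pi$, the least distance over all elections is the number of $h$ with $(Y^0_h,Y^1_h)=(1,0)$, which is binomial with parameters $m$ and $1/4$. So $\pa$ wins every election outright with probability $1-(1+m/3)(3/4)^m$. An almost certain sweep thus becomes almost impossible, whatever is done about ties.

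\subsection{The role of staggering}\label{sec:stagger}

A large factor requires many regions with different calendars.

\begin{proposition}\label{prop:regions}
In Country B, let $\Pi'$ be coarser than $\Pi$. Suppose that the voters form $m$ regions, that both schedules are constant on each region, and that no voter has more than $d$ dates in $\Pi$. Then for every party $s$
\[
1-W_s(\Pi')\le c_d^{\,m}\bigl(1-W_s(\Pi)\bigr),\qquad c_d=\frac1{1-(1-1/d)^d}<\frac e{e-1}.
\]
\end{proposition}

\begin{proof}
Change the calendar of one region at a time, and condition on the lots and on all coins outside it. Let $\theta_i$ be the conditional probability that $s$ fails to win some election in the region's $i$-th block of $\Pi$, with $\theta_i=0$ if there is no such block. Put $\theta=\min(1,\sum_i\theta_i)$. After the change, $s$ misses a sweep with conditional probability at most $\theta$. Before it, the probability is
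\[
1-\prod_{i=1}^d(1-\theta_i)\ge1-(1-\theta/d)^d\ge\theta/c_d,
\]
by the inequality of arithmetic and geometric means and by concavity.
\end{proof}

Since $c_2=4/3$, Theorem \ref{ThA}(i) is exactly extremal for $m$ regions with two dates each. Without staggering, the factor for a given party is below $e/(e-1)$ for every $n$.

\subsection{Correlation, decoupling and covering}\label{sec:earlier}

The closest earlier result is \cite[Theorem D]{DS}, which for events is the case $r=1$ of our Theorem \ref{ThD}(ii). Identity \eqref{eq:merge} is taken from its proof. A related correlation inequality, with economic applications, appears in \cite{DSW}.

Theorem \ref{ThD}(i) is a decoupling inequality. Integrating it over level sets gives
\[
\int\max_lf_l\,d\mu\le\sqrt n\ \EE\max_lf_l(X^l)
\]
for all nonnegative functions $f_l$ on $\Omega$ and every schedule. When the $X^l$ are fully independent, a constant suffices in place of $\sqrt n$. This was shown by de la Pe\~na and Lai \cite{PL}, and with the optimal constant $e/(e-1)$ by Chollete, de la Pe\~na and Klass \cite{CPK}. See also \cite{Kontorovich}, which gives Pinelis's proof. Proposition \ref{prop:regions} simply applies that argument region by region. Theorem \ref{ThF} shows that no constant suffices when the $X^l$ share some coordinates. For arbitrary events and schedules, we know of no earlier bound in terms of $n$ alone beyond the union bound.

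In the literature on probabilistic databases and model counting, replacing the occurrences of a variable by independent copies is called \emph{dissociation} \cite{GS,CGG}. That work asks which weights for the copies yield one-sided bounds. Here the copies keep their original probabilities, and we measure the loss.

The systems in Theorem \ref{ThF}(ii) and (iii) were suggested by Ebert's hat game with many colours, in which good strategies concentrate the players' errors on the same rare configurations \cite{LS,Alon}. The recursion in (iii), which covers most of the space with half the sets and treats the remainder inductively, adapts an idea of Cooper, Ellis and Kahng for asymmetric covering codes \cite{CEK}. Adjusting Borda scores by pairs of nearly opposite ballots, as in Lemma \ref{lem:borda}, is a standard device; see for instance \cite{DKNW}.

\subsection{Limitations and open questions}\label{sec:open}

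The examples are worst cases and are not meant to describe an actual country. In Theorem \ref{ThA}(ii) both probabilities of failure are very small when $n$ is large. Theorem \ref{ThB}(ii) uses a very large number of parties, and Theorem \ref{ThC}(ii) a very large number of elections.

We leave three questions open. First, the best factor in Theorem \ref{ThD}(i) lies between $\frac12\sqrt n$ and $\sqrt n$, and we have not determined the constant. Second, three-party first-past-the-post can reduce a sweep probability of $1-n^{-\log_2(4/3)}$ to zero, where $\log_2(4/3)\approx0.415$. We do not know whether it can do so with the exponent $1/2$ reached by the Borda count. Third, Theorem \ref{ThC}(i) concerns a given party, and we do not know whether $1-W$ satisfies a bound that depends only on $k$.

\end{document}
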